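# Polyhedral norms with the smallest linear programs versus $\ell_p$-norms: characterization and proximity

Claude

*Autonomous unpublished manuscript*

**Abstract** Gotoh and Uryasev showed that the best CVaR norm on $\mathbb R^n$, whose linear programming (LP) formulation has $3n$ inequalities, approximates the $\ell_p$-norm within a ratio of order $n^{1/(pq)}$, where $1/p+1/q=1$. This paper optimizes the same ratio over all norms whose LP formulations have the fewest possible inequalities. Equations and auxiliary variables are not counted, and permutation invariance is not required. We prove that every polyhedral norm needs at least $2n$ inequalities, the number used by the $\ell_1$- and $\ell_\infty$-norms. Up to a linear change of variables, the norms attaining this bound form one family, parametrized by a subspace and closed under duality. For all sufficiently large $n$, a member of this family approximates the $\ell_2$-norm within the ratio 7. For fixed $p\in(1,\infty)$ with $p\ne2$, the best ratio attainable with $2n$ inequalities is $(\log n)^{\max\{1/p,1/q\}+o(1)}$. Both upper bounds rest on probabilistic constructions.

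**Keywords** $\ell_p$-norm · CVaR norm · Linear programming (LP) · Extension complexity · Tverberg theorem

**Mathematics Subject Classification** 46B07 · 52A21 · 52B12 · 90C05

## 1 Introduction

When a norm appears in an otherwise linear optimization model, the choice of the norm decides which solver can be used. With the $\ell_1$- or $\ell_\infty$-norm on $\mathbb R^n$, the model remains a linear program (LP), at the price of $2n$ inequalities. These two norms are, however, poor substitutes for the other $\ell_p$-norms.

Gotoh and Uryasev [10] measure the quality of a substitute $\|\cdot\|$ through the tight bounds
$$L\le \frac{\|x\|}{\|x\|_p}\le U,\qquad x\in\mathbb R^n\setminus\{0\}.$$
We call $U/L$ the *proximity* of $\|\cdot\|$ to the $\ell_p$-norm. Throughout, $1<p<\infty$ and $1/p+1/q=1$. The main results of [10] minimize the proximity within two dual pairs of one-parameter families. For the CVaR norm, which is formulated with $3n$ inequalities, the minimum is
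$$\left\{\lfloor n^{1/p}\rfloor+\left(n^{1/p}-\lfloor n^{1/p}\rfloor\right)^q\right\}^{1/q}\sim n^{1/(pq)}.$$
For the deltoidal norm, a convex combination of the $\ell_1$- and $\ell_\infty$-norms, it is $\sqrt{(\sqrt n+1)/2}$ when $p=2$ and $n$ is a square.

Better proximity is known outside these families. Ben-Tal and Nemirovski [2] attain $1+\varepsilon$ for $p=2$ with $O(n\log(1/\varepsilon))$ inequalities; see [15,20] for other values of $p$. The smallest formulations with bounded proximity that we know of come from $n$-dimensional subspaces of $\ell_1^{n+s}$, which take $2n+2s$ inequalities. For $p=2$ and $1\le s\le n$, the theorems of Kashin [13] and Garnaev and Gluskin [7] give proximity $O(\sqrt{(n/s)\log(1+n/s)})$. For $p<2$, the line of work [11,18,12,6] gives a bound depending only on $p$ and $s/n$, and duality covers $p>2$. These bounds stay bounded only if $s$ is proportional to $n$, and at $s=0$ the method returns the $\ell_1$-norm itself.

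A stated aim of [10] is to approach the $\ell_p$-norm at about the cost of the $\ell_1$- and $\ell_\infty$-norms. We ask what is possible when no additional inequality is allowed.

Q.1. Can a norm on $\mathbb R^n$ be formulated with fewer than $2n$ inequalities, and which norms can be formulated with exactly $2n$?

Q.2. How closely can those norms approximate the $\ell_p$-norm?

The *LP size* of a polytope is the least $m$ such that it is an affine image of a polyhedron given by $m$ linear inequalities and any number of equations. This is the extension complexity of [22]. The LP size of a norm is that of its unit ball.[^1] Let $D_p(n,m)$ be the infimum of the proximity to the $\ell_p$-norm over all norms on $\mathbb R^n$ of LP size at most $m$, and put
$$\gamma:=\max\{1/p,1/q\}.$$
The letters $c$ and $C$ denote positive constants that depend only on $p$ and may change from line to line.

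**Theorem 1**

(a) *Every polyhedral norm on $\mathbb R^n$ has LP size at least $2n$. Equality holds exactly for the norms $x\mapsto\|Tx\|_W$, where $T$ is invertible and $\|\cdot\|_W$ is as in Definition 1 below.*

(b) *For all sufficiently large $n$, we have $D_2(n,2n)\le7$.*

(c) *For $p\ne2$ and $n\ge3$,*
$$c\left(\frac{\log n}{\log\log n}\right)^{\gamma}\le D_p(n,2n)\le C(\log n)^{\gamma}.$$

Table 1 compares the theorem with the earlier results. The lower bounds in (a) and (c) hold for arbitrary formulations, with no symmetry assumed.

**Table 1** Proximity to the $\ell_p$-norm for fixed $p$, fixed $\delta>0$ and large $n$

| Norm | Inequalities | $p=2$ | $p\ne2$ |
|---|---|---|---|
| Better of $\ell_1$ and $\ell_\infty$ | $2n$ | $n^{1/2}$ | $n^{1-\gamma}$ |
| Best CVaR norm [10] | $3n$ | $\sim n^{1/4}$ | $\sim n^{1/(pq)}$ |
| Subspaces of $\ell_1$ and their duals [6,7,12,13] | $(2+\delta)n$ | $O_\delta(1)$ | $O_{p,\delta}(1)$ |
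| Theorem 1 | $2n$ | $\le7$ | $(\log n)^{\gamma+o(1)}$ |

Section 2 introduces the family $\|\cdot\|_W$ and establishes part (a). Section 3 treats parts (b) and (c), and Sect. 4 applies them to norm minimization. Section 5 returns to the two questions. The proofs are collected in the Appendix.

[^1]: Suppose that $\|x\|$ is the minimum of an LP with $m$ inequalities, whose constraints are jointly affine in $x$ and the other variables. Fix the objective at 1 and project onto $x$. The result is a convex subset of the unit ball containing its boundary, so it is the ball. Hence the LP size is at most $m$.

## 2 Norms with the Smallest LP Formulations

We write $\mathbf 1$ for the all-one vector, $\mathbf 1_S$ for the indicator vector of a set $S$, and $e_i$ for the unit vectors. Absolute values, inequalities, quotients, the product $u\circ v$, and the parts $x^\pm:=\max\{\pm x,0\}$ of vectors are taken entrywise.

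### 2.1 Superhedging Norm and Its Dual

Let $H:=\{w\in\mathbb R^n:\mathbf 1^\top w=0\}$.

**Definition 1** (*Superhedging norm*) For a linear subspace $W\subset H$, let
$$\|x\|_W:=\min_{t,w}\{t:\ -t\mathbf 1-w\le x\le t\mathbf 1+w,\ w\in W\}.\tag{1}$$

If $W$ is the space of payoffs available at zero cost in a market with $n$ scenarios, then (1) is the superhedging price of the claim $|x|$ (see, e.g., [5]). The LP (1) has $2n$ inequalities. It defines a norm that is invariant under sign changes and satisfies
$$\|x\|_1/n\le\|x\|_W\le\|x\|_\infty.\tag{2}$$
The two ends are attained by $W=H$ and $W=\{0\}$. Thus the family connects the $\ell_1$- and $\ell_\infty$-norms, as the families of [10] do.

Put
$$W':=H\cap W^\perp,\qquad S_W:=(\mathbf 1+W)\cap\mathbb R^n_+,\qquad R_p(W):=\max_{u\in S_W}\|u\|_p.$$

**Proposition 1** *The superhedging norm and its dual satisfy*
$$\|x\|_W=\frac1n\max_{v\in S_{W'}}v^\top|x|,\qquad \|x\|_W^*=n\|x\|_{W'}.\tag{3}$$
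*For $x\ne0$, the following bounds hold and are tight:*
$$\frac1{R_p(W)}\le\left\{\begin{array}{c}\|x\|_W/\|x\|_p\\ \|x\|_q/\|x\|_W^*\end{array}\right\}\le\frac{R_q(W')}n.\tag{4}$$

The first identity in (3) is the usual superhedging duality. The bounds (4) are the counterpart of the paired bounds in [10].

### 2.2 Minimality of the Formulation

Gluskin and Litvak [8] proved that an $n$-dimensional polytope with few more than $n$ vertices is far from centrally symmetric. The next statement extends this phenomenon to polytopes of small LP size, which may have exponentially many vertices and facets.

**Proposition 2** *Let $P\subset\mathbb R^n$ be a polytope of LP size $m$ with $0$ in its interior, and suppose that $-P\subset\rho P$ with $\rho>0$. If $r$ is a prime power with $(r-2)(m-n)\le n-1$, then $\rho\ge r-1$.*

If $m<2n$, we may take $r=3$ and obtain $\rho\ge2$. The unit ball of a norm has $\rho=1$, so its LP size is at least $2n$. The next proposition completes Theorem 1(a).

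**Proposition 3** *A norm on $\mathbb R^n$ has LP size $2n$ if and only if it equals $x\mapsto\|Tx\|_W$ for an invertible matrix $T$ and a subspace $W\subset H$.*

By (3), these norms are closed under duality. The proximity of a norm to the $\ell_p$-norm equals that of its dual to the $\ell_q$-norm, so
$$D_p(n,2n)=D_q(n,2n).\tag{5}$$

The proofs of Propositions 2 and 3 use the topological Tverberg theorem [1,21] and its colored version [3], respectively. The map to which they are applied is built from the logarithmic maximization behind Lozanovskii's factorization [16]. Topological obstructions to projections of polytopes appear earlier, for a different question, in [19].

## 3 Approximation by Norms of LP Size $2n$

### 3.1 Approximation of Euclidean Norm

By (4), we need a subspace $W$ for which both $S_W$ and $S_{W'}$ have small Euclidean radius. As in Kashin's splitting [13], a random subspace of half the dimension serves both purposes.

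**Proposition 4** *Let $W$ be a uniformly random subspace of $H$ of dimension $\lfloor(n-1)/2\rfloor$. With probability tending to 1 as $n\to\infty$,*
$$\frac1{\sqrt7}\,\|x\|_2\le\sqrt n\,\|x\|_W\le\sqrt7\,\|x\|_2\qquad\text{for all }x\in\mathbb R^n.$$

This gives Theorem 1(b).

### 3.2 The Best Approximation of $\ell_p$-Norm for $p\ne2$

For $p>2$ we start from a zonotope that approximates an $\ell_p$-ball of smaller dimension. Its defining inequalities would normally be added to the $2n$ inequalities that bound $|x|$. Instead, we add their slacks to those bounds. The zonotope inequalities can then be violated, but a suitable scaling keeps the violation under control.

**Proposition 5** *For $p\ne2$ and $n\ge2$, we have $D_p(n,2n)\le C(\log n)^\gamma$.*

No other construction can lower the exponent $\gamma$.

**Proposition 6** *Let $p\ne2$. If a norm on $\mathbb R^n$ of LP size $2n$ has proximity $D$ to the $\ell_p$-norm, then*
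$$\log n\le C\,D^{1/\gamma}\log(2D).$$

If $D\le\log n$ and $n\ge3$, then $\log(2D)\le C\log\log n$, and the lower bound in Theorem 1(c) follows. If $D>\log n$, that bound is immediate.

Additional inequalities reduce the upper bound as follows.

**Corollary 1** *For $p\ne2$, $n\ge2$ and every integer $s\ge0$,*
$$D_p(n,2n+s)\le C\left\{\log\left(2+\frac n{s+1}\right)\right\}^\gamma.$$

*Remark 1* It is observed in [10] that $p=2$ is the hardest case for the CVaR and deltoidal norms. Among norms of LP size $2n$ the situation is reversed: $p=2$ is the only exponent in $(1,\infty)$ for which the proximity can stay bounded.

## 4 Application in Optimization

Consider the minimization of $\|Rx-b\|_p$ over a nonempty polyhedron $X$, where $R$ has $n$ rows. Replacing the $\ell_p$-norm by $\|T\cdot\|_W$ gives the LP
$$\begin{array}{ll}\underset{x,t,w}{\text{minimize}}&t\\ \text{subject to}&-t\mathbf 1-w\le T(Rx-b)\le t\mathbf 1+w,\quad w\in W,\quad x\in X.\end{array}\tag{6}$$
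It has as many inequalities as the $\ell_\infty$ version of the problem. As in [10, Proposition 7], an optimal $\hat x$ satisfies $L\|R\hat x-b\|_p\le U\|Rx-b\|_p$ for every $x\in X$. Theorem 1 therefore gives the following.

**Corollary 2** *For each $p$ and all sufficiently large $n$, there are $T$ and $W$, independent of $R$, $b$ and $X$, such that every optimal solution of (6) solves the $\ell_p$ problem within the factor $7$ if $p=2$, and within $C(\log n)^\gamma$ otherwise.*

This is an asymptotic statement about the number of inequalities. The constraint matrix of (6) may be dense, and the new norms need not be permutation invariant. For $p=2$, the proximity of the deltoidal norm reaches 7 only around $n=97^2$.

## 5 Concluding Remarks

The questions of Sect. 1 are answered as follows.

Q.1 *How many inequalities does a norm need?*

A. At least $2n$. Up to a linear change of variables, exactly the superhedging norms attain this number.

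Q.2 *How closely can those norms approximate the $\ell_p$-norm?*

A. Within the ratio 7 for $p=2$ and large $n$. For fixed $p\ne2$, the best ratio is $(\log n)^{\max\{1/p,1/q\}+o(1)}$.

We have not closed the gap of $(\log\log n)^\gamma$ in Theorem 1(c), and we do not claim that 7 is the best constant. Deterministic constructions, and lower bounds to accompany Corollary 1 for $s>0$, are also left open.

## Appendix: Proof of Propositions

### Proof of Proposition 1

The constraints of (1) say $t\mathbf 1+w\ge|x|$. The dual LP maximizes $v^\top|x|$ over $v\ge0$ with $\mathbf 1^\top v=1$ and $v\perp W$, that is, over $v\in S_{W'}/n$. This is the first identity in (3).

The unit ball of $\|\cdot\|_W$ is $\{x:|x|\le u\text{ for some }u\in S_W\}$. Hence $\|x\|_W^*=\max_{u\in S_W}u^\top|x|$, which equals $n\|x\|_{W'}$ because $W''=W$.

The maximum of $\|x\|_p$ over this ball is $R_p(W)$. By (3), the maximum of $\|x\|_W$ over the $\ell_p$-ball is $R_q(W')/n$. This proves the first line of (4), including tightness. The second line follows by replacing $(W,p)$ with $(W',q)$. □

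### Proof of Proposition 2

We use two known theorems. In both, $f$ is a continuous map from a simplex with $(r-1)(d+1)+1$ vertices to an affine space of dimension $d$.

(T1) If $r$ is a prime power, there are $r$ points in pairwise disjoint faces with the same image [1,21]. This is trivial for $d=0$.

(T2) Let $r$ be prime and $d\ge1$, and partition the vertices into classes of size at most $r-1$. Then the faces in (T1) can be chosen so that each contains at most one vertex of each class [3, Theorem 2.1].

Take a formulation of $P$ with the minimum number $m$ of inequalities, and replace each point by its vector of slacks. A direction that preserves the equations and all slacks does not change the image, because $P$ is bounded. We may therefore write
$$P=\pi(Q),\qquad Q=\mathcal A\cap\mathbb R^m_+,$$
where $\mathcal A$ is an affine subspace and $\pi:\mathcal A\to\mathbb R^n$ is affine and onto.

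No coordinate vanishes on all of $Q$, since its inequality could otherwise be made an equation. Thus the relative interior points of $Q$ are positive, and $Q$ spans $\mathcal A$ affinely. Also, $Q$ is bounded. Indeed, $\pi$ is constant along any recession direction, so the inequalities in the support of a nonzero such direction could be dropped. In particular $0\notin\mathcal A$, since otherwise $Q$ would be a nonzero cone.

Define
$$\mathcal A_0:=\pi^{-1}(0),\qquad \mathcal B:=\{v\in\mathbb R^m:v^\top u=1\text{ for all }u\in\mathcal A\},$$
and let $A:=\mathcal A_0\cap\mathbb R^m_+$ and $B:=\mathcal B\cap\mathbb R^m_+$. Then
$$\dim\mathcal A_0+\dim\mathcal B=(\dim\mathcal A-n)+(m-\dim\mathcal A-1)=m-n-1.\tag{7}$$
Since $0$ is interior to $P$, the set $A$ contains a positive point. Both $A$ and $B$ are compact. For $(u,v)\in A\times B$, the vector $u\circ v$ lies in the simplex $\Delta:=\{\mu\in\mathbb R^m_+:\mathbf 1^\top\mu=1\}$.

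**Lemma 1** *Let $0<\varepsilon<1$ and $\mu^\varepsilon:=(1-\varepsilon)\mu+\varepsilon\mathbf 1/m$. There is a continuous map $f_\varepsilon:\Delta\to A\times B$ such that $(u,v)=f_\varepsilon(\mu)$ is positive and satisfies*
$$\mu^\varepsilon\le(1+\rho)\,u\circ v,\tag{8}$$
$$(\mu^\varepsilon/u)^\top u'=1\quad\text{for all }u'\in\mathcal A_0.\tag{9}$$

*Proof* Let $P^\circ$ be the polar of $P$. For a vertex $a$ of $P^\circ$, the function $1-a^\top\pi(\cdot)$ has minimum 0 on $Q$. LP duality gives $V(a)\in\mathbb R^m_+$ with
$$V(a)^\top u'=1-a^\top\pi(u')\quad\text{for all }u'\in\mathcal A.$$
Triangulate $P^\circ$ without new vertices and interpolate linearly. This extends $V$ to a continuous nonnegative map on $P^\circ$ satisfying the same identity.

Let $u$ maximize $\prod_zu_z^{\mu^\varepsilon_z}$ over $A$. The maximizer is positive. It is unique by strict concavity of the logarithm, and hence continuous in $\mu$. Its optimality condition is (9).

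Put $\theta:=\mu^\varepsilon/u$. The affine function $u'\mapsto1-\theta^\top u'$ on $\mathcal A$ vanishes on $\pi^{-1}(0)$. It therefore equals $a^\top\pi(u')$ for a unique $a$, which depends continuously on $\mu$. Since $\theta\ge0$, we have $a\in P^\circ$, and so $-a/\rho\in P^\circ$. Set
$$v:=\frac{\theta+\rho V(-a/\rho)}{1+\rho}.$$
Then $v^\top u'=1$ on $\mathcal A$ and $(1+\rho)v\ge\theta>0$. Thus $v\in B$ and (8) holds. □

The assumption on $r$ is equivalent to $m\ge(r-1)(m-n)+1$. By (7), we may apply (T1) to the restriction of $f_\varepsilon$ to a face of $\Delta$. We obtain $\mu_1,\dots,\mu_r\in\Delta$ with disjoint supports and a common image $(u,v)$. Because the supports are disjoint, (8) gives
$$(1-\varepsilon)(\mu_1+\dots+\mu_r)\le(1+\rho)\,u\circ v.$$
Summing the entries and letting $\varepsilon\to0$ yields $r\le1+\rho$. □

### Proof of Proposition 3

The "if" part follows from (1) and Proposition 2. For the converse, the case $n=1$ is trivial, so let $n\ge2$. We keep the notation of the preceding proof, with $P$ the unit ball, $m=2n$ and $\rho=1$. Both $A$ and $B$ contain positive points, so their affine hulls are $\mathcal A_0$ and $\mathcal B$. Define
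$$\mathcal E:=\{\sigma\in\{-1,1\}^{2n}:\sigma^\top(u\circ v)=0\text{ for all }(u,v)\in A\times B\}.$$
We say that $\sigma$ *splits* a pair of indices if it has opposite signs on them.

[Step 1: For every partition of $\{1,\dots,2n\}$ into pairs, some $\sigma\in\mathcal E$ splits all the pairs.]

Fix positive $u^0\in A$ and $v^0\in B$. Add a new vertex $e_0$ to $\Delta$, and extend $f_\varepsilon$ continuously by
$$(1-\tau)e_0+\tau\mu\ \mapsto\ (1-\tau)(u^0,v^0)+\tau f_\varepsilon(\mu),\qquad0\le\tau\le1.$$
The new simplex has $2n+1$ vertices, and the target has dimension $n-1$ by (7). Apply (T2) with $r=3$, taking the pairs and $\{e_0\}$ as classes.

At least two of the three faces avoid $e_0$. The three points can thus be written as $\mu_1$, $\mu_2$ and $(1-\tau)e_0+\tau\mu_3$. Let $(u,v)$ be their common image. Then $(u,v)\ge\tau f_\varepsilon(\mu_3)$, so (8) and disjointness give
$$(1-\varepsilon)(\mu_1+\mu_2+\tau^2\mu_3)\le2\,u\circ v.$$
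Summing the entries gives $(1-\varepsilon)(2+\tau^2)\le2$. As $\varepsilon\to0$, it follows that $\tau\to0$ and $(u,v)\to(u^0,v^0)$.

Pass to a subsequence along which the faces are fixed and $\mu_1,\mu_2$ converge. In the limit, $\mu_1+\mu_2\le2u^0\circ v^0$. Both sides have sum 2, so equality holds. The right side is positive, so the supports of $\mu_1$ and $\mu_2$ partition the index set. Each support meets each pair at most once, and hence exactly once. Therefore
$$\mu_1-\mu_2=2\,\sigma\circ u^0\circ v^0$$
for a sign vector $\sigma$ that splits all the pairs. Take limits in (9) for $\mu_1$ and $\mu_2$, and subtract. This gives
$$\sigma^\top(u'\circ v^0)=0\quad\text{for all }u'\in A.\tag{10}$$

For fixed $\sigma$, the points $v^0\in\mathcal B$ satisfying (10) form an affine subspace, possibly empty. As $\sigma$ runs over the sign vectors splitting all the pairs, these finitely many subspaces cover the positive points of $\mathcal B$. Those points form a nonempty relatively open set. One of the subspaces is therefore all of $\mathcal B$, and its $\sigma$ belongs to $\mathcal E$.

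[Step 2: The span of $\mathcal E$ has dimension at least $n$.]

We choose $\sigma^1,\dots,\sigma^n\in\mathcal E$ and disjoint pairs $J_1,\dots,J_{n-1}$ in turn. Given $J_1,\dots,J_{k-1}$, Step 1 provides $\sigma^k$ splitting all of them. If $k<n$, at least four indices are unused, and we let $J_k$ consist of two of them on which $\sigma^k$ has the same sign.

The sum of the entries of $\sigma^j$ over $J_k$ is nonzero for $j=k$ and zero for $j>k$. Since also $\sigma^n\ne0$, the $n$ vectors are linearly independent.

[Step 3: The inequalities come in pairs.]

Fix an index $z$. By (8) with $\mu=e_z$ and compactness, some $(u,v)\in A\times B$ has $u_zv_z\ge1/2$. For each $\sigma\in\mathcal E$, the probability vector $u\circ v$ gives mass $1/2$ to each sign of $\sigma$. Hence $u_zv_z=1/2$, and any other index $z'$ in the support of $u\circ v$ satisfies $\sigma_{z'}=-\sigma_z$ for all $\sigma\in\mathcal E$.

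Call $z$ and $z'$ equivalent if $\sigma_z\sigma_{z'}$ is constant on $\mathcal E$. We have shown that every class has at least two elements. By Step 2 there are at least $n$ classes. The classes are therefore $n$ pairs $\{i_+,i_-\}$, and the span of $\mathcal E$ consists of all vectors with opposite entries on each pair. In particular,
$$u_{i_+}v_{i_+}=u_{i_-}v_{i_-}\quad\text{for all }(u,v)\in A\times B\text{ and all }i.\tag{11}$$

[Step 4: The formulation is of the form (1).]

Rescale the slack coordinates so that $\mathbf 1\in B$. This leaves the products $u\circ v$ unchanged. By (11), $u_{i_+}=u_{i_-}$ on $\mathcal A_0$. Using a positive $u\in A$ in (11), we then get $v_{i_+}=v_{i_-}$ on $\mathcal B$.

Comparing dimensions shows that $\mathcal A=\{u:v^\top u=1\text{ for all }v\in\mathcal B\}$. In the coordinates $u_{i_\pm}=y_i\pm\xi_i$, these equations involve only $y$. Thus $\mathcal A=\mathcal Y\times\mathbb R^n$ for an affine subspace $\mathcal Y$, and
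$$Q=\{(y,\xi):y\in\mathcal Y,\ |\xi|\le y\}.$$
We have $\mathcal A_0\subset\mathcal Y\times\{0\}$, with equality because the dimensions agree. Hence $\pi(y,\xi)=M\xi$ for an invertible matrix $M$.

The set $\mathcal Y\cap\mathbb R^n_+$ is compact and contains a positive point. Let $y^0$ maximize $\prod_iy_i$ over it. By optimality, the subspace $W:=\{(y-y^0)/y^0:y\in\mathcal Y\}$ lies in $H$. Then $P$ is the image of the unit ball of $\|\cdot\|_W$ under $M\operatorname{diag}(y^0)$. □

### Proof of Proposition 4

We use Gordon's escape theorem [9]. Let $\Sigma$ be a closed subset of the unit sphere of a Euclidean space, and let $\omega:=\mathbb E\max_{s\in\Sigma}g^\top s$ for a standard Gaussian vector $g$. If $\omega<k/\sqrt{k+1}$, then a uniformly random subspace of codimension $k$ meets $\Sigma$ with probability at most
$$3.5\exp\{-(k/\sqrt{k+1}-\omega)^2/18\}.$$

We apply it in $H$ to
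$$\Sigma:=\{s\in H:\|s\|_2=1,\ s\ge-\mathbf 1/\sqrt{6n}\}.$$
The value $\omega$ may be computed with $g$ standard Gaussian in $\mathbb R^n$. Let $\zeta_i:=(g_i-1/2)^+$. In terms of the standard normal density $\phi$ and distribution function $\Phi$,
$$\bar\zeta:=\mathbb E\zeta_i=\phi(\tfrac12)-\tfrac12\Phi(-\tfrac12)=0.1977\ldots,\qquad \mathbb E\zeta_i^2=\tfrac54\Phi(-\tfrac12)-\tfrac12\phi(\tfrac12)=0.2096\ldots$$
Thus $\operatorname{Var}\zeta_i<0.171$ and $\mathbb E(1/2-g_i)^+=\bar\zeta+1/2<0.698$. For $s\in\Sigma$, the identity $\mathbf 1^\top s=0$ gives
$$g^\top s=(\zeta-\bar\zeta\mathbf 1)^\top s-\sum_i(\tfrac12-g_i)^+s_i\le\|\zeta-\bar\zeta\mathbf 1\|_2+\frac1{\sqrt{6n}}\sum_i(\tfrac12-g_i)^+.$$
Consequently $\omega\le(\sqrt{0.171}+0.698/\sqrt6)\sqrt n<0.7\sqrt n$.

Each of $W$ and $W'$ is uniformly distributed in $H$, with codimension at least $n/2-1$. Since $0.7<1/\sqrt2$, both miss $\Sigma$ with probability tending to 1. In that event, every $w\ge-\mathbf 1$ in either subspace has $\|w\|_2^2<6n$, and so $\|\mathbf 1+w\|_2^2<7n$. Hence $R_2(W),R_2(W')\le\sqrt{7n}$, and (4) completes the proof. □

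### Proof of Proposition 5

By (5) we may assume $p>2$, so that $1<q<2$ and $\gamma=1/q$. Johnson and Schechtman [11] proved that there is an integer $\kappa$, depending only on $q$, such that for every $k\ge1$ some $G\in\mathbb R^{N\times k}$ with $N=\kappa k$ satisfies
$$\|a\|_q\le\|Ga\|_1\le2\|a\|_q\quad\text{for all }a\in\mathbb R^k.\tag{12}$$
The next lemma is an instance of Maurey's change of density [17]. We include the argument to exhibit the dependence on $k$.

**Lemma 2** *There is a positive probability vector $\lambda\in\mathbb R^N$ such that, with $\Lambda:=C(\log(k+1))^{1/q}$,*
$$\sum_z\lambda_z^{1-q}|(Ga)_z|^q\le\Lambda^q\|a\|_q^q\quad\text{for all }a\in\mathbb R^k.$$

*Proof* Take finitely many vectors $a_j$ with $\sum_j\|a_j\|_q^q=1$, and put $f_z:=(\sum_j|(Ga_j)_z|^q)^{1/q}$. Let $\theta,\theta_1,\theta_2,\dots$ be independent, identically distributed symmetric $q$-stable variables with $\mathbb E|\theta|=1$. They satisfy $\mathbb P\{|\theta|>t\}\le Ct^{-q}$. By stability and (12),
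$$\|f\|_1=\mathbb E\Big\|G\sum_j\theta_ja_j\Big\|_1\le2\,\mathbb E\Big\|\sum_j\theta_ja_j\Big\|_q.$$
The $i$-th entry of $\sum_j\theta_ja_j$ is $s_i\theta_i'$, where $s\ge0$ is deterministic, $\|s\|_q=1$, and each $\theta_i'$ is distributed as $\theta$. Split each $\theta'_i$ at the level $k^{1/q}$, and bound the large part in the $\ell_1$-norm. The last expectation is then at most
$$\big(\mathbb E[|\theta|^q;|\theta|\le k^{1/q}]\big)^{1/q}+\|s\|_1\,\mathbb E[|\theta|;|\theta|>k^{1/q}]\le C(1+\log k)^{1/q}+k^{1/p}\cdot Ck^{-1/p}.$$
Hence $\|f\|_1\le C(\log(k+1))^{1/q}$. The choice $\lambda=f/(2\|f\|_1)+\mathbf 1/(2N)$ gives
$$\sum_j\sum_z\lambda_z^{1-q}|(Ga_j)_z|^q\le2^{q-1}\|f\|_1^q\le\Lambda^q.$$

Now consider the functions $\lambda\mapsto\sum_z\lambda_z^{1-q}|(Ga)_z|^q$ with $\|a\|_q=1$. They are convex and continuous on the compact convex set $\{\lambda\ge\mathbf 1/(2N):\mathbf 1^\top\lambda=1\}$. We have shown that every finite convex combination of them has minimum at most $\Lambda^q$. By the minimax theorem [4], a single $\lambda$ makes all of them at most $\Lambda^q$. □

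Write $\|w\|_\lambda:=(\sum_z\lambda_z|w_z|^p)^{1/p}$. Since $q/p=q-1$, Hölder's inequality and Lemma 2 give
$$\|G^\top w\|_p\le\Lambda\|w\|_\lambda.\tag{13}$$
Comparing support functions, the left inequality in (12) gives
$$\{y:\|y\|_p\le1\}\subset G^\top[-1,1]^N.\tag{14}$$

For $n<2\kappa$ the $\ell_\infty$-norm proves the claim. Otherwise take $k:=\lfloor n/(2\kappa)\rfloor$, so that $2N\le n\le4\kappa k$. Partition $\{1,\dots,n\}$ into $k$ nonempty blocks of size at most $4\kappa$, and let $b(i)$ be the block containing $i$. For $t\in\mathbb R$ and $w\in\mathbb R^N$, define $g,h\in\mathbb R^n$ by
$$g_z:=\lambda_z^{1/p}(t+w_z),\quad g_{N+z}:=\lambda_z^{1/p}(t-w_z)\quad(z\le N),\qquad g_i:=0\quad(i>2N),$$
$$h_i:=\eta\,(G^\top w)_{b(i)},\qquad\text{where }\eta:=\frac1{2\Lambda(4\kappa)^{1/p}}.$$
Both vectors are linear in $(t,w)$. The function
$$F(x):=\min_{t,w}\{t:\ -g-h\le x\le g+h\}$$
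is therefore given by an LP with $2n$ inequalities.

[Upper bound on $F$] Given $x$, define $y\in\mathbb R^k$ by $y_j:=\max\{|x_i|:b(i)=j\}/\eta$, and let $t:=\|y\|_p$. By (14), $y=G^\top w$ for some $w$ with $|w|\le t\mathbf 1$. Then $g\ge0$ and $h\ge|x|$. Hence $F(x)\le\|y\|_p\le\|x\|_p/\eta$.

[Lower bound on $F$] Let $(t,w)$ be feasible for $x$. By (13), $\|h\|_p\le\|w\|_\lambda/2$. Feasibility implies $g\ge-h$, so
$$\|(|w|-t\mathbf 1)^+\|_\lambda\le\|g^-\|_p\le\|h\|_p\le\tfrac12\|w\|_\lambda.\tag{15}$$
If $t<0$, the left side is at least $\max\{\|w\|_\lambda,|t|\}$, which contradicts (15). Thus $t\ge0$, and (15) gives $\|w\|_\lambda\le t+\|w\|_\lambda/2$, that is, $\|w\|_\lambda\le2t$. Therefore
$$\|x\|_p\le\|g\|_p+\|h\|_p\le2^{1/p}\cdot3t+t\le6t.$$

The function $F$ is even and sublinear, and $\|x\|_p/6\le F(x)\le\|x\|_p/\eta$. It is thus a norm of proximity at most $6/\eta\le C(\log n)^{1/q}$. □

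### Proof of Proposition 6

By (5) we may again assume $1<q<2<p$. The key estimate is an inequality of Hardy type for the shortfall of a random partial sum below its mean.

**Lemma 3** *Let $M$ be a power of two and $c_1,\dots,c_M\in\mathbb R^n_+$. For $1\le k\le\log_2M$, let $I_k$ be a uniformly random subset of $\{1,\dots,M\}$ of size $M/2^k$. Then*
$$\sum_k2^k\,\mathbb E\Big\|\Big(\sum_{i\in I_k}c_i-2^{-k}\sum_{i=1}^Mc_i\Big)^-\Big\|_2^q\le C\sum_{i=1}^M\|c_i\|_2^q.$$

*Proof* Order the vectors so that $d_i:=\|c_i\|_2$ is nonincreasing. Let $Y_k$ be the Euclidean norm on the left, and let $\xi_i$ be the indicator of $i\in I_k$ minus $2^{-k}$. Since $\xi_ic_i\ge-2^{-k}c_i$,
$$Y_k\le2^{-k}\sum_{i\le2^k}d_i+\Big\|\sum_{i>2^k}\xi_ic_i\Big\|_2.$$
For $i\ne j$ we have $\mathbb E\xi_i\xi_j\le0$ and $c_i^\top c_j\ge0$. The last norm thus has second moment at most $2^{-k}\sum_{i>2^k}d_i^2$.

Put $\beta_j:=2^{j/q}d_{2^j}$ for $0\le j\le\log_2M$, so that $\sum_j\beta_j^q\le2\sum_id_i^q$. Grouping the indices dyadically gives
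$$2^{k/q}(\mathbb EY_k^q)^{1/q}\le\sum_{j\le k}2^{-(k-j)/p}\beta_j+\sum_{j\ge k}2^{-(j-k)(1/q-1/2)}\beta_j.$$
Both kernels are summable, because $1<q<2$. Young's convolution inequality completes the proof. □

By Proposition 3, after rescaling there are $W$ and an invertible $T$ with
$$\|x\|_W\le\|Tx\|_p\le D\|x\|_W\quad\text{for all }x.\tag{16}$$
With $Z:=(T^{-1})^\top$, duality gives $\|Za\|_q\le\|a\|_W^*\le D\|Za\|_q$. We use the square-function norm, a standard device for lattices [14]:
$$\nu(a):=\Big\{\sum_l\Big(\sum_zZ_{lz}^2a_z^2\Big)^{q/2}\Big\}^{1/q}.$$
By Khintchine's inequality, the $L_q$-norm of $\sum_z\pm\alpha_z$ with independent uniform signs lies between $\|\alpha\|_2/2$ and $\|\alpha\|_2$. Since $\|\cdot\|_W^*$ is invariant under sign changes, averaging over signs gives
$$\nu(a)/2\le\|a\|_W^*\le D\,\nu(a).\tag{17}$$

[Step 1: The unit vectors are not too short.]

Minkowski's inequality for the exponent $q/2<1$ gives $\nu(a)^2\ge\sum_za_z^2\nu(e_z)^2$. By (17), $\nu(e_z)\ge\|e_z\|_W^*/D\ge1/(D\|e_z\|_W)$. By (16), each row of $T$ has dual norm at most $D$, and hence $\nu$-norm at most $2D$. It follows that
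$$\sum_zT_{lz}^2/\|e_z\|_W^2\le4D^4\quad\text{for every }l.$$
Hadamard's inequality now yields $|\det T|\le(2D^2)^n\prod_z\|e_z\|_W$.

By (16) and (2), the matrix $T^{-1}$ maps the cube $[-n^{-1/p},n^{-1/p}]^n$ into $\{x:\|x\|_1\le n\}$. The latter set has volume $(2n)^n/n!\le(2e)^n$. Hence $|\det T|^{1/n}\ge n^{-1/p}/e$, and
$$\Big(\prod_z\|e_z\|_W\Big)^{1/n}\ge\frac{n^{-1/p}}{2eD^2}.\tag{18}$$

[Step 2: Comparison of sets of different sizes.]

We may assume $n\ge4$. Let $J:=\lfloor\log_2n\rfloor$, and let $\Omega$ consist of the $2^J$ indices with the largest values of $\|e_z\|_W$. For $0\le j\le J$, define
$$\varphi_j:=\exp\mathbb E\log\|\mathbf 1_S\|_W,\qquad r_j:=2^{j(q-1)}\varphi_j^{-q},$$
where $S$ is a uniformly random subset of $\Omega$ of size $2^j$. We claim that
$$\sum_{h=j}^{J-1}r_h\le Kr_j\quad(0\le j<J),\qquad\text{with }K:=CD^q.\tag{19}$$

Fix $j$, and partition $\Omega$ uniformly at random into $M:=2^{J-j}$ sets $S_1,\dots,S_M$ of size $2^j$. By (3), choose $v_i\in S_{W'}/n$ with $v_i^\top\mathbf 1_{S_i}=\|\mathbf 1_{S_i}\|_W$. Then $\|v_i\|_W^*\le1$, so $\nu(v_i)\le2$. Write $v_i=a_i+b_i$ with $a_i:=v_i\circ\mathbf 1_{S_i}$. Both parts are nonnegative and have $\nu$-norm at most 2.

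For $1\le k\le J-j$, take $I_k$ as in Lemma 3, independently of the partition, and put
$$S:=\bigcup_{i\in I_k}S_i,\qquad y_k:=2^{-k}\sum_{i=1}^Ma_i+\Big(\sum_{i\in I_k}b_i-2^{-k}\sum_{i=1}^Mb_i\Big)^-.$$
Let $t:=\|\mathbf 1_S\|_W$, and choose $u=t\mathbf 1+w\ge\mathbf 1_S$ with $w\in W$. Then $\|u\|_W\le t$, and $v_i^\top u=t$ for every $i$. In particular,
$$\sum_{i\in I_k}v_i^\top u=2^{-k}\sum_{i=1}^Mv_i^\top u.$$
Subtracting $\sum_{i\in I_k}b_i^\top u$ from both sides, and using $u\ge\mathbf 1_S$ and (17), we obtain
$$\sum_{i\in I_k}\|\mathbf 1_{S_i}\|_W\le\sum_{i\in I_k}a_i^\top u\le y_k^\top u\le D\,\nu(y_k)\,\|\mathbf 1_S\|_W.$$

Put $h:=J-k$. Then $|I_k|=2^{h-j}$, and $S$ is a uniformly random subset of $\Omega$ of size $2^h$. Apply the arithmetic–geometric mean inequality on the left, and take logarithms and expectations. Jensen's inequality then gives $2^{h-j}\varphi_j\le D\varphi_h(\mathbb E\nu(y_k)^q)^{1/q}$, or equivalently
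$$\frac{r_h}{r_j}\le\frac{D^q}M\,2^k\,\mathbb E\nu(y_k)^q.\tag{20}$$

It remains to sum over $k$. Condition on the partition. The $a_i$ have disjoint supports and $q<2$, so $\nu(\sum_ia_i)^q\le\sum_i\nu(a_i)^q$. For the second term of $y_k$, apply Lemma 3 for each $l$ to the vectors $c_i=(|Z_{lz}|\,b_{iz})_z$, and sum over $l$. Together these give
$$\sum_k2^k\,\mathbb E\nu(y_k)^q\le C\sum_k2^{k(1-q)}\sum_i\nu(a_i)^q+C\sum_i\nu(b_i)^q\le CM.$$
Averaging over the partition and using (20) proves (19).

[Step 3: Conclusion.]

Let $\Gamma_j$ be the left side of (19). Then $\Gamma_{j+1}=\Gamma_j-r_j\le(1-1/K)\Gamma_j$, and therefore
$$r_{J-1}=\Gamma_{J-1}\le e^{-(J-1)/K}Kr_0.$$
By (2), $\varphi_{J-1}\le1$, so $r_{J-1}\ge(n/4)^{q-1}$. By (18) and the choice of $\Omega$, we have $r_0\le(2eD^2)^qn^{q-1}$. Hence $e^{(J-1)/K}\le CD^{3q}$, which gives $\log n\le CD^q\log(2D)$. □

### Proof of Corollary 1

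Apply (12) with the exponent $\min\{p,q\}$. For every $k$, this gives a norm $\psi$ on $\mathbb R^k$ of proximity at most 2 to the $\ell_p$-norm, formulated with $2\kappa k$ inequalities. For $p<2$ take $\psi(y)=\|Gy\|_1$, and for $p>2$ take $\psi(y)=\min\{\|w\|_\infty:G^\top w=y\}$.

If $s<2\kappa$, Proposition 5 suffices. Otherwise let $k:=\min\{n,\lfloor s/(2\kappa)\rfloor\}$, and split $x$ into $k$ nonempty blocks $x^1,\dots,x^k$ of length at most $\lceil n/k\rceil$. By Propositions 3 and 5, each block has a norm $F_j=\|T_j\cdot\|_{W_j}$ with
$$\|x^j\|_p\le F_j(x^j)\le D\|x^j\|_p,\qquad D:=C\{\log(2+n/(s+1))\}^\gamma.$$
On a block of length one we use the absolute value. Define
$$F(x):=\min\{\psi(t_1,\dots,t_k):t_j\ge F_j(x^j),\ j=1,\dots,k\}.$$
This function is even and sublinear. Since the $\ell_p$-norm is monotone on $\mathbb R^k_+$, it is a norm of proximity at most $2D$. By (1), it is formulated with $2n+2\kappa k\le2n+s$ inequalities. □

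## References

1. Bárány, I., Shlosman, S.B., Szűcs, A.: On a topological generalization of a theorem of Tverberg. J. Lond. Math. Soc. (2) **23**, 158–164 (1981)
2. Ben-Tal, A., Nemirovski, A.: On polyhedral approximations of the second-order cone. Math. Oper. Res. **26**, 193–205 (2001)
3. Blagojević, P.V.M., Matschke, B., Ziegler, G.M.: Optimal bounds for the colored Tverberg problem. J. Eur. Math. Soc. **17**, 739–754 (2015)
4. Fan, K.: Minimax theorems. Proc. Natl. Acad. Sci. USA **39**, 42–47 (1953)
5. Föllmer, H., Schied, A.: Stochastic Finance: An Introduction in Discrete Time. De Gruyter, Berlin (2002)
6. Friedland, O., Guédon, O.: Random embedding of $\ell_p^n$ into $\ell_r^N$. Math. Ann. **350**, 953–972 (2011)
7. Garnaev, A.Yu., Gluskin, E.D.: The widths of a Euclidean ball. Dokl. Akad. Nauk SSSR **277**, 1048–1052 (1984)
8. Gluskin, E.D., Litvak, A.E.: Asymmetry of convex polytopes and vertex index of symmetric convex bodies. Discrete Comput. Geom. **40**, 528–536 (2008)
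9. Gordon, Y.: On Milman's inequality and random subspaces which escape through a mesh in $\mathbb R^n$. In: Geometric Aspects of Functional Analysis, Lecture Notes in Math. **1317**, 84–106. Springer, Berlin (1988)
10. Gotoh, J., Uryasev, S.: Two pairs of families of polyhedral norms versus $\ell_p$-norms: proximity and applications in optimization. Math. Program., Ser. A (2015). DOI 10.1007/s10107-015-0899-9
11. Johnson, W.B., Schechtman, G.: Embedding $\ell_p^m$ into $\ell_1^n$. Acta Math. **149**, 71–85 (1982)
12. Johnson, W.B., Schechtman, G.: Very tight embeddings of subspaces of $L_p$, $1\le p<2$, into $\ell_p^n$. Geom. Funct. Anal. **13**, 845–851 (2003)
13. Kashin, B.S.: Diameters of some finite-dimensional sets and classes of smooth functions. Izv. Akad. Nauk SSSR Ser. Mat. **41**, 334–351 (1977)
14. Lindenstrauss, J., Tzafriri, L.: Classical Banach Spaces II. Springer, Berlin (1979)
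15. Litvak, A.E., Rudelson, M., Tomczak-Jaegermann, N.: On approximation by projections of polytopes with few facets. Israel J. Math. **203**, 141–160 (2014)
16. Lozanovskii, G.Ya.: On some Banach lattices. Siberian Math. J. **10**, 419–431 (1969)
17. Maurey, B.: Théorèmes de factorisation pour les opérateurs linéaires à valeurs dans les espaces $L^p$. Astérisque **11** (1974)
18. Naor, A., Zvavitch, A.: Isomorphic embedding of $\ell_p^n$, $1<p<2$, into $\ell_1^{(1+\varepsilon)n}$. Israel J. Math. **122**, 371–380 (2001)
19. Sanyal, R.: Topological obstructions for vertex numbers of Minkowski sums. J. Combin. Theory Ser. A **116**, 168–179 (2009)
20. Vinel, A., Krokhmal, P.: Polyhedral approximations in $p$-order cone programming. Optim. Methods Softw. **29**, 1210–1237 (2014)
21. Volovikov, A.Yu.: On a topological generalization of the Tverberg theorem. Math. Notes **59**, 324–326 (1996)
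22. Yannakakis, M.: Expressing combinatorial optimization problems by linear programs. J. Comput. Syst. Sci. **43**, 441–466 (1991)
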